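# Nonconvergence of a smoothing and regularization Newton method for $P_0$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract** For a complementarity problem with a $P_0$-function and a nonempty bounded solution set, Ma's smoothing and regularization Newton method generates a bounded sequence whose accumulation points are solutions. We show that this cannot be improved to convergence of the sequence, even for linear problems ($P_0$-LCP). For every admissible choice of the parameters and every $m\ge2$, we construct a $P_0$-LCP with a nonempty bounded solution set, and an open set of starting points from which the iterates have exactly $m$ accumulation points, all strictly complementary. On another such problem, some starting point gives uncountably many. The problems depend on the parameters, but their dimension depends only on the backtracking factor. The residual decreases only linearly, at a rate that a suitable choice of the problem makes arbitrarily close to one. For monotone linear problems, in contrast, a bounded iteration sequence converges whenever all its accumulation points are strictly complementary.

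**Keywords** Linear complementarity problem · $P_0$-Matrix · Smoothing and regularization Newton method · Nonconvergence · Strict complementarity · Quadratic map

## 1 Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $x\in R^n$ with

$$x\ge0,\quad F(x):=Mx+q\ge0,\quad x^TF(x)=0.\tag{1.1}$$

**Definition 1.1**

1. Problem (1.1) is a $P_0$-LCP if no principal minor of $M$ is negative. It is monotone if $x^TMx\ge0$ for all $x$.
2. A solution $x$ is strictly complementary if $x+F(x)>0$.

Facchinei and Kanzow [1] studied the regularization $F(x)+\varepsilon x$ for $P_0$-functions. Newton methods that treat a regularization or smoothing parameter as an unknown were developed in [2–5]. Ma's method [6] treats both as unknowns. When the solution set is nonempty and bounded, Ma proves that the iterates are bounded and accumulate only at solutions. Convergence of the whole sequence and a superlinear rate are obtained under a further nonsingularity condition.

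One may hope to remove that condition when $F$ is affine and strict complementarity holds. The closest result we know is due to Huang, Qi and Sun [7]. For a related method on the $P_0$-LCP, they prove convergence of the whole sequence under a nonsingularity condition, and also when the problem is monotone and an accumulation point is strictly complementary. We know of no published example in which the bounded iterates of one of these methods fail to converge on a $P_0$-LCP.

Such examples are known for other algorithms. Bolte and Pauwels [8] and Tao [9] obtain them by interpolating nonlinear data, a device that is not available for (1.1). In linear programming, the dual estimates of the affine scaling method can oscillate or behave chaotically when the steps are long [10, 11]. Bruin et al. [12] found stable cycles of the logistic map in a model of primal–dual affine scaling, and we use cycles of the same kind.

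In this paper we show that Ma's subsequential convergence theorem is sharp for the $P_0$-LCP, whatever admissible parameters are used. Our main tool is a realization theorem. Given a convex quadratic recurrence that satisfies a separation condition on a compact set, we build a $P_0$-LCP on which suitably started iterates follow the recurrence, up to a small $C^1$ error, for as long as they stay in that set. This gives attracting cycles of every period $m\ge 2$, and a run with uncountably many accumulation points. In these examples the solution set is bounded, every accumulation point is strictly complementary, and the residual decreases only linearly.

Section 2 recalls the algorithm. Section 3 introduces the problems and computes the Newton step on them. Nonconvergence is proved in Sect. 4. Section 5 treats the rate and the monotone case, and Sect. 6 concludes.

We write $S$ for the solution set of (1.1), $\|\cdot\|$ for the 2-norm, $\mathbf 1$ for a vector of ones, and $(u;v)$ for a stacked column vector. Vector inequalities are componentwise. For positive sequences, $\alpha_k\asymp\beta_k$ means that $\alpha_k/\beta_k$ lies between two positive constants.

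## 2 Preliminaries

For $z=(\varepsilon,\mu,x)$ put $y=F(x)+\varepsilon x$, and define

$$\phi(\mu,a,b)=a+b-\sqrt{a^2+b^2+2\mu^2},\qquad H(z)=\big(\varepsilon;\ \mu;\ (\phi(\mu,x_i,y_i))_{i=1}^n\big).$$

We call $\delta,\sigma,\gamma\in(0,1)$ and $\varepsilon_0,\mu_0>0$ *admissible parameters* if $\gamma\varepsilon_0<1/2$ and $\gamma\mu_0<1/2$. They are arbitrary but fixed throughout. A starting point $x^0$ is *admissible* if $z^0=(\varepsilon_0,\mu_0,x^0)$ satisfies $\gamma\|H(z^0)\|<1$. These are the requirements of [6]. Set

$$\kappa=\mu_0/\varepsilon_0,\quad c=\gamma\varepsilon_0,\quad\theta=c(1+\kappa)<1,\quad\bar\sigma=\sigma(1-\theta),$$

and $\rho(z)=\gamma\|H(z)\|\min\{1,\|H(z)\|\}$.

**Algorithm 2.1** ([6, Algorithm 3.1]) Start from an admissible $x^0$. For $k=0,1,\dots$:

*Step 1* Solve $H(z^k)+H'(z^k)\Delta z^k=\rho(z^k)(\varepsilon_0;\mu_0;0)$.

*Step 2* Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with

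$$\|H(z^k+\lambda\Delta z^k)\|\le(1-\bar\sigma\lambda)\|H(z^k)\|.\tag{2.1}$$

*Step 3* Put $z^{k+1}=z^k+\lambda_k\Delta z^k$.

The factor $\lambda$ on the right of (2.1) is missing from formula (3.3) of [6], but it is present in the proofs there.

**Lemma 2.1** ([6, Theorems 4.1 and 4.2]) *On a $P_0$-LCP, Algorithm 2.1 is well defined, $\varepsilon_k\ge\rho(z^k)\varepsilon_0>0$, and $\|H(z^k)\|\to0$. If $S$ is nonempty and bounded, then $\{x^k\}$ is bounded and its accumulation points lie in $S$.*

The first two Newton equations show that $\mu_k=\kappa\varepsilon_k$ for all $k$. At a point with $\mu=\kappa\varepsilon>0$, define

$$h=\|H(z)\|/\varepsilon,\qquad\chi=ch\min\{h,1/\varepsilon\},\qquad s=\varepsilon\chi=\rho(z)\varepsilon_0/\varepsilon.\tag{2.2}$$

Then $\Delta\varepsilon=-(1-s)\varepsilon$. We have $\chi=ch^2$ when $\varepsilon h\le1$, and we use this value at $\varepsilon=0$ as well.

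**Lemma 2.2** *Let $\hat x=x+\Delta x$, $\hat y=F(\hat x)+\varepsilon\Delta x+s\varepsilon x$ and $r_i=(x_i^2+y_i^2+2\mu^2)^{1/2}$. The last $n$ Newton equations are*

$$(r_i-x_i)\hat x_i+(r_i-y_i)\hat y_i=2s\mu^2.\tag{2.3}$$

*The value of $y$ at $z+\lambda\Delta z$ is*

$$(1-\lambda)y+\lambda\hat y+\lambda^2\Delta\varepsilon\,\Delta x.\tag{2.4}$$

*Proof* Since $\hat y=y+(M+\varepsilon I)\Delta x+\Delta\varepsilon\,x$, expansion gives (2.4). The function $\phi$ is positively homogeneous of degree one. By Euler's identity, its linearization vanishes exactly when $\nabla\phi(\mu,x_i,y_i)^T(s\mu;\hat x_i;\hat y_i)=0$. This is (2.3). □

We also need the parametric form of Brouwer's theorem.

**Lemma 2.3** (Browder [13]) *Let $\mathcal D\subset R^K$ be nonempty, compact and convex, and let $\Psi:[0,1]\times\mathcal D\to\mathcal D$ be continuous. Then $\{(\tau,b):\Psi(\tau,b)=b\}$ has a connected component that meets both $\{0\}\times\mathcal D$ and $\{1\}\times\mathcal D$.*

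## 3 A family of $P_0$-LCPs

Fix $a\in R^d$, $W\in R^{d'\times d}$, an affine map $\ell:R^d\to R^l$, and $t,\eta\in(0,1)$. Let $B=\mathrm{diag}\{0,1,\dots,d-1\}$. The unknown is

$$x=(x^+;x^-;\pi^+;\pi^-;\omega),\qquad x^\pm\in R^{2d+d'},\quad\pi^\pm\in R^d,\quad\omega\in R^l,$$

so that $n=6d+2d'+l$. Define $u,v,\zeta\in R^d$, $w\in R^{d'}$ and $\varsigma,\xi\in R^{2d+d'}$ by

$$x^\pm=\eta^{-1}\mathbf 1+\varsigma\pm\xi,\qquad\xi=(tu;tv;w),\qquad\pi^+-\pi^-=2\kappa^2\eta^2\zeta.$$

The blocks of $F$ are

$$\begin{aligned}F_{x^\pm}&=\eta^{-2}\varsigma\pm f,\qquad f:=t\,(B\zeta;\ a-u;\ w-Wv),\\ F_{\pi^\pm}&=\pi^\pm+\eta^{-1}\mathbf 1\mp v,\\ F_\omega&=\omega+\eta^{-1}\ell(v).\end{aligned}\tag{3.1}$$

For small $\eta$, each pair $x_i^\pm$ acts as one unconstrained variable. The vector $v$ will move along $S$. The block $a-u$ creates Jordan blocks of size two, through which the term $\rho(z)$, of order $\varepsilon^2$, changes $v$ by an amount of order one. The block $w$ shapes $\|H\|^2$ as a function of $v$. The blocks $\pi^\pm$ give the components of $v$ distinct growth factors, and $\omega$ makes the line search reject long steps.

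Let $x^*(v)$ be the point with the given $v$ and with $\varsigma=0$, $u=a$, $w=Wv$, $\pi^\pm=0$, $\omega=0$.

**Lemma 3.1** *Problem (3.1) is a $P_0$-LCP and $S$ is bounded. If $\ell>0$ on a compact set $V$, then for small $\eta$ every $x^*(v)$ with $v\in V$ is a strictly complementary solution.*

*Proof* The last assertion follows by substitution. For the others, drop all constant terms from the definitions above. We claim that $x=0$ in each of two cases:

1. $(M+D)x=0$ for a positive diagonal matrix $D$;
2. $x\ge0$, $Mx\ge0$ and $x^TMx=0$.

The pair $x_i^\pm$ contributes $2\eta^{-2}\varsigma_i^2+2\xi_if_i$ to $x^TMx$. Hence, in both cases,

$$\xi_if_i<0\quad\text{unless}\quad x_i^+=x_i^-=0.\tag{3.2}$$

In case 1, $\pi_i^\pm$ is a positive multiple of $\pm v_i$. In case 2, $\pi_i^\pm=\max\{0,\pm v_i\}$. So $\zeta_i$ is always a positive multiple of $v_i$.

The products in (3.2) belonging to $u_i$ and $v_i$ are $t^2(i-1)u_i\zeta_i$ and $-t^2u_iv_i$. They cannot both be negative, so $u_iv_i=0$. Both products then vanish, and by (3.2) so do both pairs. Thus $v=0$ and $\pi^\pm=0$. The product belonging to $w_i$ is now $tw_i^2\ge0$, so this pair vanishes too. Finally $\omega=0$, which proves the claim.

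By case 1 and connectedness, $\det(M+D)>0$ for all positive diagonal $D$. Letting entries of $D$ tend to $0$ or $\infty$ shows that all principal minors of $M$ are nonnegative. If $S$ were unbounded, a limit of normalized solutions would contradict case 2. □

For $\varepsilon>0$ we replace $x$ by the *scaled state* $X=(v;U;E;Y)$, where $Y=(Z;\Pi;\Sigma;\Omega)$ and

$$\begin{gathered}u=a+\varepsilon U,\qquad w=Wv+\varepsilon E/t,\qquad\pi^\pm=\varepsilon\eta(\Pi\pm\kappa^2\eta Z),\\ \varsigma=\frac{\varepsilon\eta(\eta\Sigma-\mathbf 1)}{1+\varepsilon\eta^2},\qquad\omega=\varepsilon\Omega.\end{gathered}\tag{3.3}$$

This is an affine bijection. It gives $\zeta=\varepsilon Z$ and $y_{x^\pm}=\varepsilon(\Sigma\pm\beta)$, where

$$\beta=\big(t(BZ+u);\ t(v-U);\ E+w\big).\tag{3.4}$$

For the next lemma regard $\chi$ as an independent variable, with $s=\varepsilon\chi$. Call a function of $(\varepsilon,\eta,\chi,X)$ *regular* if it is $C^\infty$ on a neighbourhood of the set $\{\eta=0,\ \varepsilon\ge0,\ \chi\ge0,\ \ell(v)>0\}$. Primes on variables denote their values after a step.

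**Lemma 3.2** *Fix $a,W,\ell,t$ and $\lambda\in(0,1]$. The function $h$ extends to a regular function. There are regular functions $\Delta v$, $\hat U$, $\hat E$ and $\hat Y=(\hat Z;\hat\Pi;\hat\Sigma;\hat\Omega)$ such that, on their domain and for $\varepsilon,\eta>0$, the point $z+\lambda\Delta z$ is given by*

$$\begin{gathered}\varepsilon'=(1-\lambda+\lambda s)\varepsilon,\qquad v'=v+\lambda\Delta v,\\ (U';E';Y')=\frac{(1-\lambda)(U;E;Y)+\lambda(\hat U;\hat E;\varepsilon\hat Y)}{1-\lambda+\lambda s}.\end{gathered}\tag{3.5}$$

*They have the following properties.*

(a) *At $\varepsilon=0$ we have $\hat U=\Delta v$ and $\hat E=-W\Delta v$.*

(b) *At $\eta=0$, with $\Delta w=W\Delta v+\varepsilon(\hat E-E)/t$, we have*

$$h^2=1+\kappa^2+2\|\beta\|^2+2\|\Sigma\|^2+\|\Omega\|^2,\tag{3.6}$$

$$\hat Z=\Delta v-(1-2s)v,\quad\hat\Pi=\kappa^2(2s-1)\mathbf 1,\quad\hat\Sigma=0,\quad\hat\Omega=0,\tag{3.7}$$

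$$B\hat Z+\hat U-U+\chi u=0,\quad\hat U=\Delta v+sv,\quad\hat E+\Delta w+sw=0.\tag{3.8}$$

*Proof* Each pair $(x_i,y_i)$ has a large member $G/\eta$ and a small member $\varepsilon b$. The large member is $x_i$ in the blocks $x^\pm$, and $y_i$ in the other blocks. Both $G$ and $b$ are regular, and at $\eta=0$ the value of $G$ is $1$ or $\ell_j(v)>0$. Put $\tilde G=(G^2+\varepsilon^2\eta^2(b^2+2\kappa^2))^{1/2}$. Then

$$\phi(\mu,x_i,y_i)/\varepsilon=b-\varepsilon\eta(b^2+2\kappa^2)/(\tilde G+G).$$

So $h$ is regular and (3.6) holds.

Write $\hat G/\eta$ for the member of $(\hat x_i,\hat y_i)$ that corresponds to the large one. By (2.3), the other member equals

$$\varepsilon^2\eta\,\frac{2\kappa^2s-(b^2+2\kappa^2)\hat G/(\tilde G+G)}{\tilde G-\varepsilon\eta b}.\tag{3.9}$$

As unknowns take $\Delta v$, $\Delta\varsigma/\varepsilon$ and $\hat U,\hat E,\hat Z,\hat\Pi,\hat\Omega$, where

$$\hat u=a+\varepsilon\hat U,\quad\hat w=W\hat v+\varepsilon\hat E/t,\quad\hat\pi^\pm=\varepsilon^2\eta(\hat\Pi\pm\kappa^2\eta\hat Z),\quad\hat\omega=\varepsilon^2\hat\Omega.$$

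In the rest of this proof, $O(\eta^j)$ means $\eta^j$ times an affine function of the unknowns with regular coefficients.

For the block $\omega$, (3.9) gives $\hat\Omega=O(\eta)$.

For $\pi_i^\pm$ we have $b=O(\eta)$, $G=1\mp\eta v_i+O(\eta^2)$ and $\hat G=1\mp\eta\hat v_i+O(\eta^2)$. Hence (3.9) becomes

$$\hat\Pi_i\pm\kappa^2\eta\hat Z_i=\kappa^2\Big(\frac{2s}{G}-\frac{\hat G}{G^2}\Big)+O(\eta^2)=\kappa^2\big[2s-1\pm\eta(\hat v_i-2v_i+2sv_i)\big]+O(\eta^2).$$

Take the sum, and the difference divided by $\eta$. This gives the first two equations of (3.7) up to $O(\eta)$.

For the blocks $x^\pm$, (3.9) says that $\hat y_{x^\pm}=\varepsilon^2O(\eta)$. The half sum of these equations is

$$\eta^{-2}(\varsigma+\Delta\varsigma)+\varepsilon\Delta\varsigma+s\varepsilon(\eta^{-1}\mathbf 1+\varsigma)=\varepsilon^2O(\eta).$$

By (3.3) it takes the form $\Delta\varsigma/\varepsilon=O(\eta)$. The half difference is $f(\hat x)+\varepsilon\Delta\xi+s\varepsilon\xi=\varepsilon^2O(\eta)$. Dividing its three blocks by $t\varepsilon^2$, $t\varepsilon$ and $\varepsilon$, we obtain

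$$\begin{gathered}B\hat Z+\hat U-U+\chi u=O(\eta),\\ \Delta v+sv-\hat U=\varepsilon O(\eta),\qquad\hat E+\Delta w+sw=\varepsilon O(\eta).\end{gathered}\tag{3.10}$$

We now have a square linear system with regular coefficients. At $\eta=0$, elimination gives

$$(I+B)\Delta v=U-sv+(1-2s)Bv-\chi u,\tag{3.11}$$

and the other unknowns are then determined uniquely. So the system is nonsingular near $\eta=0$, and its solution is regular.

For $\Sigma$, (2.4) and the equation for $\Delta\varsigma$ give (3.5) with $\hat\Sigma=O(\eta)$. The other components of (3.5) follow from the definitions of the unknowns. Part (a) is (3.10) at $\varepsilon=0$. □

We call (3.5) with $\eta=0$, and with $\chi$ given by (2.2), the *model iteration*. The algorithm starts at $\varepsilon=\varepsilon_0$, which need not be small. The next lemma shows that unit steps of the model can nevertheless reach prescribed values of $(v;U;E)$ at an arbitrarily small $\varepsilon$.

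**Lemma 3.3** *There is $C_0\ge1$, depending only on $d$ and the parameters of the algorithm, with the following property. Suppose that $a\ne0$ and that $\ell>0$ on the ball $\|v\|\le3C_0\|a\|$. Let $(v(\tau);U(\tau);E(\tau))$, $\tau\in[0,1]$, be a continuous path with*

$$\|v(\tau)\|\le\|a\|,\qquad C_0\|Wv(\tau)\|\le\sqrt\kappa/2.\tag{3.12}$$

*Then there is $C_1$ such that, for all small $t$ and all large $K$ (depending on $t$), there is a compact connected set $\mathcal C$ of states for which the following hold. From $(\varepsilon_0,X^0)$ with $X^0\in\mathcal C$, the first $K$ unit steps of the model satisfy:*

(a) *$h_0\le1+\kappa$; $\ell(v^k)>0$ and $\varepsilon_k\le\theta^k\varepsilon_0$ for $k\le K$; and $\varepsilon_{k+1}h_{k+1}\le\theta\varepsilon_kh_k$ for $k<K$.*

(b) *$(v^K;U^K;E^K)$ lies on the path, $\Sigma^K=0$, $\Omega^K=0$ and $\|Z^K\|,\|\Pi^K\|\le C_1$.*

*Moreover, each end of the path is reached from some $X^0\in\mathcal C$.*

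*Proof* Take $\tau\in[0,1]$ and trial values $(h_0,\dots,h_{K-1})\in[1,1+\kappa]^K$. Define $\chi_k$ and $s_k$ by (2.2), with $\varepsilon_{k+1}=s_k\varepsilon_k$. Then

$$s_k\le ch_k\le\theta,\qquad c\min\{1,1/\varepsilon_0\}\le\chi_k\le c(1+\kappa)^2,\qquad s_k\le c(1+\kappa)^2\varepsilon_0\theta^k.\tag{3.13}$$

For a unit step, $\hat U=sU'$ and $\hat E=sE'$. In view of (3.7), equations (3.8) are then equivalent to

$$\begin{aligned}(1-s_k)v^k&=v^{k+1}-s_kU^{k+1},\\ (1-s_k)U^k&=s_kU^{k+1}+\chi_ka+B(2s_kU^{k+1}-v^{k+1}),\\ (1-s_k)E^k&=s_kE^{k+1}+t\chi_k(E^{k+1}+WU^{k+1}).\end{aligned}\tag{3.14}$$

Given the first of these, the third is the same as

$$(1-s_k)w^k=w^{k+1}+s_kE^{k+1}.\tag{3.15}$$

Solve (3.14) backwards from $(v^K;U^K;E^K)=(v(\tau);U(\tau);E(\tau))$. Put $Y^0=0$ and $Y^{k+1}=\hat Y^k/\chi_k$, with $\hat Y^k$ given by (3.7). The estimates below are uniform in $\tau$ and in the trial values.

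Let $m_k=\|v^k\|+s_{k-1}\|U^k\|+\|a\|$ for $k\ge1$. By (3.13) and (3.14),

$$\|v^k\|+\|a\|\le\frac{m_{k+1}}{1-s_k},\qquad\|U^k\|\le Cm_{k+1},\qquad m_k\le(1+C\theta^k)m_{k+1},$$

where $C$ depends only on $d$ and the parameters. We can therefore fix $C_0$ so that $\prod_k(1-s_k)^{-1}\le C_0$ and $\|v^k\|+\|U^k\|\le C_0m_K$ for $k<K$. For large $K$ we have $m_K\le3\|a\|$. Hence $\ell(v^k)>0$, and all $Z^k,\Pi^k$ are bounded by a constant $C_1$ independent of $t$ and $K$.

From now on $C$ may also depend on $a$, $W$ and the path. The last equation of (3.14) gives

$$\|E^k\|\le C(\theta^k+t)\|E^{k+1}\|+Ct.$$

For small $t$, the factor $C(\theta^k+t)$ is at most $1/2$ except at a bounded number of indices. Thus $\max_{k<K}\|E^k\|\le C(\theta^K+t)$, with a larger $C$. Since $w^K=Wv^K+\varepsilon_KE^K/t$, it follows from (3.12) and (3.15) that

$$\|w^k\|\le C_0\Big(\|w^K\|+\sum_{j<K}s_j\|E^{j+1}\|\Big)\le\frac{\sqrt\kappa}2+C(t+\theta^K/t).$$

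By (3.4), $\|\beta^k\|\le\sqrt\kappa$ for all $k<K$, once $t$ is small and then $K$ is large. Consequently

$$(\tau,h_0,\dots,h_{K-1})\mapsto\Big(\sqrt{1+\kappa^2+2\|\beta^k\|^2}\Big)_{k<K}$$

is a continuous map into $[1,1+\kappa]^K$. At a fixed point the trial values agree with (3.6), so the states form an orbit of the model. Let $\mathcal C$ be the set of states $X^0$ obtained from the component given by Lemma 2.3.

It remains to check the last inequality of (a). The ratio $\varepsilon_{k+1}h_{k+1}/(\varepsilon_kh_k)$ equals $s_kh_{k+1}/h_k$. For $k<K-1$ it is at most $ch_{k+1}\le\theta$. For $k=K-1$ it tends to zero as $K\to\infty$, because $h_K$ stays bounded. □

## 4 Nonconvergence of the iteration sequence

Let $Q$ be a convex quadratic polynomial on $R^d$, and let

$$T(p)=(p_2,\dots,p_d,Q(p))$$

be the map of the associated recurrence.

**Assumption 4.1** The set $V\subset R^d$ is compact, $\ell:R^d\to R^l$ is affine, and every $p\in V$ satisfies

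$$\ell(p)>0,\qquad\ell(T(p))>0,\qquad\min_j\ell_j\big(p+\delta^{-1}(T(p)-p)\big)<0.$$

Thus a step of $T$ stays in the polyhedron $\{\ell>0\}$, while the same step lengthened by the factor $1/\delta$ leaves it. We first change coordinates, using the companion form from linear control theory [14].

**Lemma 4.1** *Let $\bar p\in R^d$, and let $\Lambda$ be diagonal with distinct diagonal entries. In suitable affine coordinates $v$ with origin $\bar p$,*

$$T(v)=\Lambda v+(\|W_1v\|^2+g^Tv)\mathbf 1+e,\tag{4.1}$$

*where $g,e\in R^d$ and $W_1$ has $\operatorname{rank}\nabla^2Q$ rows.*

*Proof* The vectors $\mathbf 1,\Lambda\mathbf 1,\dots,\Lambda^{d-1}\mathbf 1$ form a basis. Choose $b$ with $b^T\Lambda^j\mathbf 1=0$ for $0\le j<d-1$ and $b^T\Lambda^{d-1}\mathbf 1=1$. Let $A$ have the rows $b^T,b^T\Lambda,\dots,b^T\Lambda^{d-1}$. Its product with the matrix of the basis is antitriangular with unit antidiagonal, so $A$ is invertible.

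The vectors $T(Av)$ and $A\Lambda v$ differ only in the last coordinate, and $A\mathbf 1$ is the last unit vector. Hence

$$A^{-1}T(Av)=\Lambda v+(Q(Av)-b^T\Lambda^dv)\mathbf 1.$$

A translation gives (4.1). □

We can now prove the realization theorem.

**Theorem 4.1** *Let Assumption 4.1 hold, let $\bar p\in V$, and let $\lambda\in\{\delta,\delta^2,\dots\}$. There is $r_0>0$ such that, for every continuous path $\Gamma:[0,1]\to\{p:\|p-\bar p\|\le r_0\}$ and every $\vartheta>0$, there exist*

- *a $P_0$-LCP of dimension $6d+2\operatorname{rank}\nabla^2Q+2+l$ with $S$ nonempty and bounded,*
- *affine maps $P:R^n\to R^d$ and $x^*:R^d\to R^n$ with $P\circ x^*=\mathrm{id}$, such that $x^*(V)$ consists of strictly complementary solutions,*
- *an integer $K$ and a nonempty connected open set $\mathcal O$ of admissible starting points,*

*with the following properties. For $x^0\in\mathcal O$, put $p^k=P(x^{K+k})$.*

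(a) *We have $\lambda_0=\dots=\lambda_{K-1}=1$, and $p^0$ is within $\vartheta$ of $\Gamma([0,1])$. For each end of $\Gamma$, some $x^0\in\mathcal O$ puts $p^0$ within $\vartheta$ of that end.*

(b) *If $p^0,\dots,p^k\in V$, then $\lambda_{K+k}=\lambda$ and $p^{k+1}=T_k(p^k)$. Here $T_k$ depends on $x^0$, is smooth near $V$, and satisfies $\|T_k-T\|_{C^1(V)}\le\vartheta$.*

(c) *If $p^k\in V$ for all $k$, then $T_k$ converges uniformly on $V$ to a map $T_\infty$, and $\|x^{K+k}-x^*(p^k)\|=O(\varepsilon_{K+k})\to0$.*

*Proof* Put $\nu=\lambda/(1-\lambda)$ and $\Lambda=(1+\lambda)I+\lambda\nu(I+B)^{-1}$. We work in the coordinates of Lemma 4.1. This preserves Assumption 4.1 and changes $r_0$ and $\vartheta$ only by constant factors. The problem will be (3.1), with $P(x)=v$. We choose four constants $\varrho,L,t,K$, in this order, and finally $\eta$.

For $\varrho>0$ and $L\ge1$, define

$$a=-\frac{\varrho^2}{2c\lambda}(I+B)\mathbf 1,\qquad W=\frac1{\nu\varrho}\begin{pmatrix}W_1\\ g^T/(2L)\end{pmatrix},\qquad E_*=\frac1\varrho\begin{pmatrix}0\\ -L\end{pmatrix},$$

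and define $U_*$ by

$$\lambda(I+B)^{-1}U_*=e-\big(L^2+\varrho^2(1+\kappa^2)/2\big)\mathbf 1.$$

Since $\ell(0)>0$, we can fix $\varrho$ so that $\ell>0$ on the ball of radius $3C_0\|a\|$. Then fix $r_0$ so that (3.12) holds whenever $\|v(\tau)\|\le r_0$ and $L\ge1$.

Let $\Gamma$ and $\vartheta$ be given. After decreasing $\vartheta$, there is $c_0>0$ such that $v\in V$ and $\|v'-T(v)\|\le\vartheta$ imply

$$\ell(v')>0,\qquad\min_j\ell_j\big(v+\delta^{-1}(v'-v)\big)\le-c_0.\tag{4.2}$$

*The limiting map.* Use the coordinates $(v,\Theta)$, where

$$\Theta=(\bar U;\bar E;Y),\qquad\bar U=U-\frac v{1-\lambda},\qquad\bar E=E+\frac{Wv}{1-\lambda}.$$

By (3.5) and Lemma 3.2(a), a step of length $\lambda$ at $\varepsilon=0$ leaves $\Theta$ unchanged, for every small $\eta$. At $\varepsilon=\eta=0$, (3.4) and (3.11) give

$$\begin{gathered}\beta=\big(t(BZ+a);\ -t(\bar U+\nu v);\ \bar E-\nu Wv\big),\\ v'=\Lambda v+\lambda(I+B)^{-1}\bar U+\tfrac12\varrho^2h^2\mathbf 1.\end{gathered}\tag{4.3}$$

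Let $C_1$ be the constant of Lemma 3.3 for the path given by $v=\Gamma(\tau)$, $\bar U=U_*$, $\bar E=E_*$. Let $\mathcal K_t$ be the compact set of all $\Theta$ with

$$\|\bar U-U_*\|,\ \|\bar E-E_*\|,\ \|\Sigma\|,\ \|\Omega\|\le t,\qquad\|Z\|,\ \|\Pi\|\le C_1+t.$$

At $\varepsilon=\eta=0$, the quantity $\frac12\varrho^2h^2$ is a quadratic polynomial in $v$. As $t\to0$, its coefficients converge, uniformly in $\Theta\in\mathcal K_t$, to those of

$$\tfrac12\varrho^2(1+\kappa^2)+\|W_1v\|^2+\Big(L+\frac{g^Tv}{2L}\Big)^2.\tag{4.4}$$

So the map $v\mapsto v'$ in (4.3) converges to $T(v)+(g^Tv)^2\mathbf 1/(4L^2)$. Also, (4.4) is $L^2+O(1)$ on bounded sets as $L\to\infty$, so $h'/h$ can be made arbitrarily close to one.

Fix $L$ large, and then fix $t$ small enough for Lemma 3.3 and for the following two statements at $\varepsilon=\eta=0$. For all $\Theta\in\mathcal K_t$, the map $v\mapsto v'$ is within $\vartheta/2$ of $T$ in $C^1(V)$. On $V\times\mathcal K_t$,

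$$(1-\lambda)h'/h<1-\bar\sigma\lambda.\tag{4.5}$$

*Steps with small $\varepsilon$.* Because $\lambda<1$, the step (3.5) is smooth near the compact set $\{\varepsilon=\eta=0\}\times V\times\mathcal K_t$. Hence there are $\varepsilon_*,\eta_*,C_2>0$ such that, for $0<\varepsilon\le\varepsilon_*$, $0<\eta\le\eta_*$ and $(v,\Theta)\in V\times\mathcal K_t$:

- the map $v\mapsto v'$ is within $\vartheta$ of $T$ in $C^1(V)$;
- $\|H(z)\|<1$, and the step length $\lambda$ satisfies (2.1);
- $\varepsilon'\le(1-\lambda/2)\varepsilon$ and $\|\Theta'-\Theta\|\le C_2\varepsilon$.

Consider a longer trial step $\tilde\lambda\in[\lambda/\delta,1]$. Its $v$-coordinate is $\tilde v=v+(\tilde\lambda/\lambda)(v'-v)$. By (4.2) and $\ell(v)>0$, some $j$ has $\ell_j(\tilde v)\le-c_0$. At the trial point $\omega_j=O(\varepsilon)$, so the corresponding component of $y$ is at most $-c_0/\eta+O(\varepsilon)$. This is less than $-1$ if $\eta_*$ is small.

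Since $\phi(\mu,x_i,y_i)\le y_i$, the trial point has $\|H\|>1$ and is rejected. Thus the line search selects exactly $\lambda$.

*The first $K$ steps.* Choose $K$ large enough for Lemma 3.3, and so that

$$\theta^K\varepsilon_0<\min\{\varepsilon_*,\ \lambda t/(4C_2)\}.$$

On the model orbits from $\mathcal C$ we have $\gamma\varepsilon_0h_0\le\theta<1$. Each of their $K$ steps multiplies $\varepsilon h$ by at most $\theta<1-\bar\sigma$.

By Lemma 3.2, the results of these unit steps depend continuously on $(X^0,\eta)$ near $\mathcal C\times\{0\}$. Choose a small connected open neighbourhood of $\mathcal C$ and a small $\eta\in(0,\eta_*]$. Let $\mathcal O$ be the image of this neighbourhood under (3.3) with $\varepsilon=\varepsilon_0$. Then every $x^0\in\mathcal O$ is admissible, (a) holds, and $\varepsilon_K<\min\{\varepsilon_*,\lambda t/(4C_2)\}$. Moreover, the ball of radius $t/2$ about $\Theta^K$ lies in $\mathcal K_t$. The assertions about $M$, $S$ and $x^*(V)$ follow from Lemma 3.1.

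As long as $p^0,\dots,p^k\in V$, induction gives

$$\|\Theta^{K+k+1}-\Theta^K\|\le C_2\varepsilon_K\sum_{j\ge0}(1-\lambda/2)^j<t/2.$$

So $\Theta$ stays in $\mathcal K_t$, and (b) holds with $T_k$ equal to the map $v\mapsto v'$ at $(\varepsilon_{K+k},\Theta^{K+k})$. If all $p^k$ lie in $V$, then $\varepsilon_k\to0$ and $\Theta^k$ converges. Hence $T_k$ converges uniformly, and (3.3) gives the rest of (c). □

We apply Theorem 4.1 to the quadratic family $f_b(p)=p^2-b$. The arguments with inverse branches and sign sequences are standard in one-dimensional dynamics [15].

**Lemma 4.2** *There is an absolute constant $g_0>0$ such that, for every $m\ge2$, some $b\in[1,2]$ has the following properties: $0$ has least period $m$ under $f_b$, its orbit lies in $[-2,2]$, and $|f_b(p)-p|\ge g_0$ on that orbit.*

*Proof* Let $r_1=\sqrt b$ and $r_{j+1}=\sqrt{b+r_j}$. For $b\in[1,2]$ these numbers lie in $[1,2)$, so $r_{m-1}=b$ for some such $b$. Then $0,-r_{m-1},r_{m-2},\dots,r_1$ is a cycle of least period $m$. This settles the finitely many cases $m\le6$.

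Let $m\ge7$ and $b\in[1.8,2]$. The function $\psi(p)=(b-\sqrt{b+p})^{1/2}$ maps $[0,\sqrt b]$ into $(0,0.77)$. It satisfies $f_b(\psi(p))=-\sqrt{b+p}$ and $f_b^2(\psi(p))=p$, where powers denote iterates. Put

$$p_3=\begin{cases}\psi^{(m-3)/2}(0),&m\text{ odd},\\ \psi^{(m-4)/2}(\sqrt b),&m\text{ even},\end{cases}\qquad p_2=\sqrt{b+p_3},\qquad p_1=-\sqrt{b+p_2}.$$

The orbit of $p_1$ first reaches $0$ after $m-1$ steps.

At $b=2$ we have $p_1>-b$. At $b=1.8$ we have $p_3>\psi(0.77)>0.4$, so $p_2>1.44$ and $p_1<-b$. Hence $p_1=-b=f_b(0)$ for some $b$. On the resulting cycle, $p_2-p_3>1/2$. Every other step joins a number of modulus at least $\sqrt{1.8}$ to zero or to a number of the opposite sign. □

The following is our main result.

**Theorem 4.2** *Fix any admissible parameters and any $\lambda\in\{\delta,\delta^2,\dots\}$. There is an integer $n$, depending only on $\delta$, such that the following hold.*

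(a) *For every $m\ge2$ there are a $P_0$-LCP of dimension $n$, with $S$ nonempty and bounded, and a nonempty open set of admissible starting points from which $\{x^k\}$ has exactly $m$ accumulation points.*

(b) *There are a $P_0$-LCP of dimension $n$, with $S$ nonempty and bounded, and an admissible starting point from which $\{x^k\}$ has uncountably many accumulation points.*

*In all these runs, every accumulation point is a strictly complementary solution, and $\lambda_k=\lambda$ for all large $k$.*

*Proof* Take $d=2$ and $T(p_1,p_2)=(p_2,p_2^2-b)$. We first verify Assumption 4.1.

Let $A\subset[-3,3]$ be compact, with $f_b(A)\subset A$ and $|f_b(p)-p|\ge g_0>0$ on $A$. Put $\hat A=\{(p,f_b(p)):p\in A\}$. For $p\in\hat A$, both $p$ and $T(p)$ lie on the parabola $p_2=p_1^2-b$. So $\tilde p=p+\delta^{-1}(T(p)-p)$ satisfies $|\tilde p_1|\le9/\delta$ and

$$\tilde p_2-\tilde p_1^2+b=-\delta^{-1}(\delta^{-1}-1)(p_2-p_1)^2\le-3\alpha^2,$$

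where $\alpha>0$ is defined by $3\alpha^2=\delta^{-1}(\delta^{-1}-1)g_0^2$. Choose $\tau_1,\dots,\tau_l$ so that every point of $[-9/\delta,9/\delta]$ is within $\alpha$ of one of them. The functions

$$\ell_j(p)=(p_2-p_1^2+b)+(p_1-\tau_j)^2+\alpha^2$$

are affine and positive on the parabola, and $\min_j\ell_j(\tilde p)\le-\alpha^2$. Hence Assumption 4.1 holds on a compact neighbourhood $V$ of $\hat A$. Theorem 4.1 gives $n=16+l$, and $l$ depends only on $\delta$ and $g_0$. In both parts below, $g_0$ is an absolute constant.

(a) Let $A$ be the cycle of Lemma 4.2, and let $\bar p\in\hat A$ be the point with $\bar p_2=0$. The Jacobian of $T$ is $\begin{pmatrix}0&1\\0&2p_2\end{pmatrix}$. So the Jacobian of $T^2$, and hence that of $T^m$, vanishes at $\bar p$.

Choose a closed ball $\mathcal B$ about $\bar p$ on which the Jacobian of $T^m$ has norm at most $1/4$. Take it so small that the sets $T^i(\mathcal B)$, $0\le i<m$, have pairwise disjoint compact neighbourhoods $V_i\subset V$. For small $\vartheta$, any composition of $m$ maps within $\vartheta$ of $T$ in $C^1(V)$ sends $\mathcal B$ into itself with Lipschitz constant $1/2$, and the intermediate images lie in the sets $V_i$.

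Apply Theorem 4.1 with $\Gamma\equiv\bar p$ and with such a $\vartheta$, less than the radius of $\mathcal B$. By induction, every run from $\mathcal O$ has $p^{jm}\in\mathcal B$ and $p^{jm+i}\in V_i$. The return maps converge uniformly to $T_\infty^m$, which is therefore a contraction of $\mathcal B$. Its fixed point $p^\infty$ satisfies

$$\|p^{(j+1)m}-p^\infty\|\le\tfrac12\|p^{jm}-p^\infty\|+o(1).$$

Thus $p^{jm+i}\to T_\infty^i(p^\infty)\in V_i$. Since $x^*$ is injective, Theorem 4.1(c) gives exactly $m$ accumulation points.

(b) Take $b=6$. The inverse branches $\pm\sqrt{p+6}$ are contractions from $[-3,3]$ onto $\pm[\sqrt3,3]$. So every infinite sequence of signs belongs to exactly one orbit in $[-3,3]$, and the initial point depends continuously on the sequence. Let $A$ consist of the points whose sequence has no three equal consecutive signs. This set is compact, invariant and free of fixed points. After decreasing $g_0$, it satisfies the conditions above.

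Choose a concatenation of the blocks $(-,+)$ and $(-,+,+)$ that contains every finite concatenation of them infinitely often. Let $o_0,o_1,\dots$ be the corresponding orbit, and put $\bar p=(o_0,o_1)$. Take $0<r\le\min\{r_0/2,1/10\}$ so small that $V$ contains every point within $2r$ of $\hat A$ in the maximum norm. Apply Theorem 4.1 with $\vartheta=r/2$ and with $\Gamma$ the segment from $(o_0,o_1-2r)$ to $(o_0,o_1+2r)$.

The set $\mathcal O$ is path connected. So there is a path of starting points in $\mathcal O$ along which the range of $p_2^0-o_1$ contains $[-r,r]$. We construct nested compact parameter intervals $J_0\supset J_1\supset\cdots$ such that $p^k\in V$ on $J_k$, and $p_2^k-o_{k+1}$ maps $J_k$ onto $[-r,r]$. The interval $J_0$ exists by continuity and Theorem 4.1(a).

Given $J_k$, the step lengths up to index $K+k$ are constant on it, so $p^{k+1}$ is continuous there. Theorem 4.1(b) gives

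$$|p_1^{k+1}-o_{k+1}|\le2r,\qquad|p_2^{k+1}-f_6(p_2^k)|\le r/2.$$

Since $|f_6'|>3$ within $r$ of $o_{k+1}$, the range of $p_2^{k+1}-o_{k+2}$ on $J_k$ contains $[-r,r]$. A suitable subinterval serves as $J_{k+1}$.

A parameter in $\bigcap_kJ_k$ gives a run with $p^k\in V$ and $|p_2^k-o_{k+1}|\le r$ for all $k$. Consider any infinite concatenation of the two blocks. There are $k_j\to\infty$ such that the signs of $p_2^{k_j},\dots,p_2^{k_j+j}$ agree with its beginning. Along a subsequence, $p^{k_j}$ tends to some $p\in V$, and then $p^{k_j+i}\to T_\infty^i(p)$ for each $i$.

Since $|p_2^k|\ge1$, the second coordinates of the points $T_\infty^i(p)$ have the prescribed signs. Different concatenations therefore give different accumulation points $p$, and there are uncountably many concatenations. Theorem 4.1(c) completes the proof. □

**Remark 4.1** For $m=2$ one may take $d=1$, $Q(p)=p^2-1$ and $\ell(p)=(\alpha-p;\ p+1+\alpha)$, where $0<\alpha<1/\delta-1$. The argument of part (a) then gives an example with $n=12$ for every admissible choice of parameters. This includes the values $\varepsilon_0=\mu_0=0.05$, $\delta=0.9$, $\sigma=0.25$, $\gamma=0.1$ used in the experiments of [6].

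**Remark 4.2** If $\lambda>\bar\sigma$, Theorem 4.2 also holds for the line search as printed in [6], with $1-\bar\sigma$ in place of $1-\bar\sigma\lambda$. Only the right side of (4.5) changes.

## 5 Rate of convergence

The same examples show that the nonsingularity condition in [6, Theorem 5.1] cannot be replaced by strict complementarity of all accumulation points. This remains true if superlinear convergence is asked only of the residual, or of the distance to $S$.

**Theorem 5.1** *The runs constructed in Theorem 4.2 satisfy*

$$\|H(z^k)\|\asymp\operatorname{dist}(x^k,S)\asymp\varepsilon_k\asymp(1-\lambda)^k.$$

*In particular, for fixed admissible parameters and the dimension $n$ of that theorem, no linear rate less than one holds for all $P_0$-LCPs with nonempty bounded solution set.*

*Proof* The scaled states and the numbers $h_k\ge1$ are bounded along these runs. Hence $\|H(z^k)\|\asymp\varepsilon_k$, and $\varepsilon_{k+1}/\varepsilon_k=1-\lambda+O(\varepsilon_k)$ for $k\ge K$. Since $\sum_k\varepsilon_k<\infty$, we get $\varepsilon_k\asymp(1-\lambda)^k$.

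Theorem 4.1(c) gives $\operatorname{dist}(x^k,S)=O(\varepsilon_k)$. For the reverse bound, (3.1), (3.3) and $\|\Sigma^k\|\le t<1$ give, for $k\ge K$,

$$\tfrac12(F_{x^+}+F_{x^-})(x^k)=\eta^{-2}\varsigma^k\le-\frac{(1-\eta)\varepsilon_k}{\eta(1+\varepsilon_0\eta^2)}\,\mathbf 1.$$

The left side is an affine function that is nonnegative on $S$. So $\operatorname{dist}(x^k,S)$ is at least a constant times $\varepsilon_k$. Finally, $\lambda=\delta^j$ can be arbitrarily small while $n$ stays fixed. □

These examples are necessarily nonmonotone. The next result is a counterpart, for Algorithm 2.1, of the theorem of Huang, Qi and Sun [7] on monotone problems. We assume strict complementarity at every accumulation point.

**Theorem 5.2** *Let (1.1) be monotone. Suppose that $\{x^k\}$ is bounded and that all its accumulation points are strictly complementary. Then $\{x^k\}$ converges, $\lambda_k=1$ for all large $k$, and $\|H(z^{k+1})\|=O(\|H(z^k)\|^2)$.*

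*Proof* By monotonicity, any two solutions $x,\tilde x$ satisfy $x^TF(\tilde x)=0$. So all accumulation points have the same support $\mathcal I$. Let $\mathcal J$ be its complement.

Consider a large $k$, drop the index, and write $N=\|H(z)\|$. By Lemma 2.1, $N\to0$ and $cN\le s=cN^2/\varepsilon\le1$. There is a fixed $\alpha>0$ with $x_{\mathcal I}\ge2\alpha\mathbf 1$ and $y_{\mathcal J}\ge2\alpha\mathbf 1$, while $y_{\mathcal I}$ and $x_{\mathcal J}$ are $O(N)$. By (2.3),

$$\hat y_i=-D_i\hat x_i+O(N^2)\quad(i\in\mathcal I),\qquad\hat x_j=-D_j\hat y_j+O(N^2)\quad(j\in\mathcal J),\tag{5.1}$$

where the numbers $D_i,D_j$ are positive and $O(N^2)$.

Let $\bar x$ be the projection of $x$ onto the affine set $\{x:x_{\mathcal J}=0,\ F_{\mathcal I}(x)=0\}$. Then $\|x-\bar x\|=O(N)$. Put $e=\hat x-\bar x$ and

$$\tilde e=\hat y-F(\bar x)=(M+\varepsilon I)e+O(N^2).$$

Relations (5.1) remain true with $(e,\tilde e)$ in place of $(\hat x,\hat y)$. Hence $e^T\tilde e\le CN^2(\|e\|+\|\tilde e\|)$, and monotonicity gives

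$$\varepsilon\|e\|^2\le C'N^2(\|e\|+N^2).$$

It follows that $\|e\|=O(s)$, and so $\|\Delta x\|=O(s)$.

Now $\hat y_{\mathcal I}$, $\hat x_{\mathcal J}$ and $\Delta\varepsilon\,\Delta x$ are all $O(N^2)$. By (2.4),

$$\|H(z+\lambda\Delta z)\|=(1-\lambda)N+O(N^2)\tag{5.2}$$

whenever $\lambda\in(0,1]$ and the trial point has $x_{\mathcal I}\ge\alpha\mathbf 1$ and $y_{\mathcal J}\ge\alpha\mathbf 1$. This covers the accepted step. Since $\Delta x$ is bounded, it also covers some fixed power $\underline\lambda$ of $\delta$. Hence $\lambda_k\ge\underline\lambda$ for large $k$.

If $\lambda_k=1$, then $s_{k+1}=N_{k+1}^2/N_k^2=O(N_k)s_k$. If $\lambda_k\le\delta$, then

$$s_{k+1}\le\frac{(1-\lambda_k+O(N_k))^2}{1-\lambda_k}\,s_k.$$

In both cases $s_{k+1}\le(1-\underline\lambda/2)s_k$ for large $k$. Therefore $\sum_k\|\Delta x^k\|<\infty$, and $\{x^k\}$ converges. Since $\Delta x^k\to0$, (5.2) eventually applies with $\lambda=1$, which gives the remaining assertions. □

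## 6 Conclusions

For every admissible choice of parameters, Ma's method can fail to converge on a $P_0$-LCP with a nonempty bounded solution set, even when all accumulation points are strictly complementary. The iterates can cycle with any period $m\ge2$ from an open set of starting points, while the residual decreases at an arbitrarily slow linear rate. In the examples, the regularization parameter is steered towards a multiple of $\|H\|^2$, and Jordan blocks amplify this feedback into motion along the solution set.

The examples are specially structured and have large entries, and the open sets may be small. They limit what can be proved about the method and do not describe its typical performance. We do not know the least dimension in which nonconvergence occurs, or whether it can occur for a monotone LCP with an accumulation point that is not strictly complementary.

## References

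1. Facchinei, F., Kanzow, C.: Beyond monotonicity in regularization methods for nonlinear complementarity problems. *SIAM J. Control Optim.* **37**, 1150–1161 (1999)
2. Sun, D.: A regularization Newton method for solving nonlinear complementarity problems. *Appl. Math. Optim.* **40**, 315–339 (1999)
3. Qi, L., Sun, D., Zhou, G.: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. *Math. Program.* **87**, 1–35 (2000)
4. Qi, H.: A regularized smoothing Newton method for box constrained variational inequality problems with $P_0$-functions. *SIAM J. Optim.* **10**, 315–330 (2000)
5. Zhang, L., Han, J., Huang, Z.: Superlinear/quadratic one-step smoothing Newton method for $P_0$-NCP. *Acta Math. Sin. (Engl. Ser.)* **21**, 117–128 (2005)
6. Ma, C.: A new smoothing and regularization Newton method for $P_0$-NCP. *J. Glob. Optim.* **48**, 241–261 (2010)
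7. Huang, Z.-H., Qi, L., Sun, D.: Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP. *Math. Program.* **99**, 423–441 (2004)
8. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999 (2020)
9. Tao, M.: Counterexamples to whole-sequence convergence of variable-smoothing full-splitting methods. arXiv:2608.20859 (2026)
10. Hall, L.A., Vanderbei, R.J.: Two-thirds is sharp for affine scaling. *Oper. Res. Lett.* **13**, 197–201 (1993)
11. Castillo, I., Barnes, E.R.: Chaotic behavior of the affine scaling algorithm for linear programming. *SIAM J. Optim.* **11**, 781–795 (2001)
12. Bruin, H., Fokkink, R., Gu, G., Roos, C.: On the chaotic behavior of the primal–dual affine–scaling algorithm for linear optimization. arXiv:1409.6108 (2014)
13. Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. *Summa Brasil. Math.* **4**, 183–191 (1960)
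14. Sontag, E.D.: *Mathematical Control Theory*, 2nd edn. Springer, New York (1998)
15. Devaney, R.L.: *An Introduction to Chaotic Dynamical Systems*, 2nd edn. Addison-Wesley, Redwood City (1989)
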